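# Linear Phases as Minimizers of Metric Double Integrals of Functions with Values in the Circle

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ciak, Melching and Scherzer regularize circle-valued images with a double integral of fractional Sobolev type, in which function values are compared by their geodesic distance. We ask whether this non-convex functional prefers a linear phase to every other phase with the same number of fringes. For periodic images in any dimension we prove that it does if $1<p\le 2$ and $sp\ge1$, with uniqueness and stability if $sp>1$. In the critical case $sp=1$ it does if and only if $p\le p_*$, where $p_*\approx3.62$ is the zero of an explicit integral. Above $p_*$ the functional creates staircasing from exact data. For $p\le p_*$ the one-dimensional minimizers of every positive degree are precisely the Blaschke products. The proofs rest on an inequality derived from a family of maximal surfaces in Minkowski space.

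## 1. Introduction

The simplest non-constant images with values in the circle $\mathbb S^1\subset\mathbb C$ are the *linear phases*
$$e_\kappa(x)=e^{i\kappa\cdot x},\qquad x\in\mathbb T^N=(\mathbb R/2\pi\mathbb Z)^N,\quad \kappa\in\mathbb Z^N\setminus\{0\}.$$
They model, for instance,

- the parallel fringes produced by a plane slope in radar interferometry, and
- a uniform transition of hue in a color image.

Ciak, Melching and Scherzer [6] proposed to regularize such data with metric double integrals, and a linear phase is one of their test images. For periodic images, and with their parameters $k=N$ and $l=0$, the regularizer reads
$$\mathcal R(w)=\int_{\mathbb T^N}\int_{\mathbb R^N}\frac{\mathrm d^p(w(x+h),w(x))}{|h|^{N+sp}}\,dh\,dx,\tag{1.1}$$
where $\mathrm d$ is the geodesic distance on $\mathbb S^1$. They observe little staircasing in their experiments. This suggests the question studied here: *does $e_\kappa$ minimize $\mathcal R$ among all images $e_\kappa e^{iu}$ with a periodic real function $u$?*

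### Real-valued and cyclic data

For real-valued data the corresponding statement follows from Jensen's inequality, applied for each fixed $h$. For cyclic data this argument fails. If $\kappa\cdot h=\pi$, the linear phase even *maximizes* the integral over $x$ in (1.1). Bunching the phase into steps saves energy at these increments and costs energy at others, and the two effects have to be compared.

### Double integrals with the chordal distance

The closest earlier work concerns $N=1$ and $sp=1$, with the chordal distance $|w(x+h)-w(x)|$ in place of $\mathrm d$. For $p=2$ that energy is a quadratic form, and its minimizers of positive degree are the Blaschke products [2, 4]. Martino, Mazowiecka and Schikorra [10] proved that the identity remains minimizing for $p$ near $2$, and that the third Fourier mode makes it unstable for $p>8$. In [11] they approach the minimality of Blaschke products through the $H^{1/2}$-defects $D(w^n)$ of the powers of $w$, and prove $D(w^n)\le n^2D(w)$. Dou and Jin [7] also use powers of $w$ to estimate the degree.

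We use these defects and the same unstable mode. However, the kink of $\mathrm d$ at antipodal points makes the defects enter (1.1) with alternating signs. The inequality of [11] does not control this sum, even for $p=2$ (Remark 3.6). To our knowledge the geodesic problem has not been treated for any $p>1$.

### Results and outline

Let $p_*$ be the unique solution $p>2$ of
$$\int_0^\pi t^{p-2}\cos t\,(1+\cos t)\,dt=0.\tag{1.2}$$
We prove $3.6<p_*<3.65$; numerically, $p_*\approx3.62$.

1. If $1<p\le2$ and $sp\ge1$, every linear phase is a minimizer, in every dimension. If $sp>1$, it is unique up to rotation, and stable (Theorem 4.1).
2. If $sp=1$, a linear phase is a minimizer if and only if $p\le p_*$. The threshold is the same for all $N$ and $\kappa$ (Theorem 5.4).
3. In these ranges, denoising within a fringe class reproduces a linear phase for every regularization parameter. For $sp=1$ and $p>p_*$ it never does (Corollary 6.1).

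For example, every $w\in H^{1/2}(\mathbb S^1,\mathbb S^1)$ satisfies the sharp inequality
$$\int_{\mathbb S^1}\int_{\mathbb S^1}\frac{\mathrm d^2(w(z),w(z'))}{|z-z'|^2}\,|dz|\,|dz'|\ \ge\ 8\pi^2\log2\;|\deg w|.$$
The main new tool is Proposition 3.3.

## 2. Setting

**Assumption 2.1.** Throughout, $N\ge1$, $1<p<\infty$, $0<s<1$ and $\kappa\in\mathbb Z^N\setminus\{0\}$. We put $\sigma=sp$, and in Sections 2–5 we assume $1\le\sigma<2$. Fourier coefficients are taken with respect to normalized Lebesgue measure.

**Definition 2.2.** The *fringe class* of $e_\kappa$ is
$$W_\kappa=\{e_\kappa e^{iu}:u\in W^{s,p}(\mathbb T^N,\mathbb R)\}.$$
The subset on which $u$ is smooth is denoted by $C_\kappa$.

Minimizing over $W_\kappa$ is the periodic form of the lifted problem in [6, Section 6]. For $N=1$, the class $W_\kappa$ consists of all maps in $W^{s,p}(\mathbb T,\mathbb S^1)$ of degree $\kappa$; see [3, 4, 5]. If moreover $\sigma=1$, the identity
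$$\sum_{k\in\mathbb Z}(h+2\pi k)^{-2}=\frac1{4\sin^2(h/2)}$$
turns (1.1) into an integral over $\mathbb S^1\times\mathbb S^1$ with kernel $|z-z'|^{-2}$.

**Lemma 2.3.** *For every $w\in W_\kappa$ there are $w_k\in C_\kappa$ with $w_k\to w$ in $L^2$ and $\mathcal R(w_k)\to\mathcal R(w)<\infty$.*

*Proof.* The distance in (1.1) equals $\operatorname{dist}(\kappa\cdot h+u(x+h)-u(x),2\pi\mathbb Z)$. By Minkowski's inequality, $u\mapsto\mathcal R(e_\kappa e^{iu})^{1/p}$ is therefore finite and Lipschitz on $W^{s,p}$. It remains to mollify $u$. ∎

Fix $w\in C_\kappa$. For $n\ge1$,
$$\nu_n=\sum_{j\in\mathbb Z^N}|\widehat{w^n}(j)|^2\,\delta_{j/n}$$
is a probability measure. Its barycenter is $\kappa$, because $-i\,\overline{w^n}\,\nabla w^n=n(\kappa+\nabla u)$. We set
$$\Phi(\xi)=|\xi|^\sigma-|\kappa|^\sigma-\sigma|\kappa|^{\sigma-2}\kappa\cdot(\xi-\kappa)\ge0,\qquad B_n=\int\Phi\,d\nu_n=\int|\xi|^\sigma d\nu_n-|\kappa|^\sigma .$$
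For $\psi\in C[0,\pi]$ with $\psi(t)=O(t^\eta)$ for some $\eta>\sigma$, let
$$\Lambda(\psi)=\int_{\mathbb T^N}\int_{\mathbb R^N}\frac{\psi\big(\mathrm d(w(x+h),w(x))\big)-\psi\big(\mathrm d(e_\kappa(x+h),e_\kappa(x))\big)}{|h|^{N+\sigma}}\,dh\,dx .$$
Then $\Lambda$ is linear, and $\Lambda(t^p)=\mathcal R(w)-\mathcal R(e_\kappa)$. Since $1-\cos(n\,\mathrm d(a,b))=\frac12|a^n-b^n|^2$, Parseval's identity gives
$$\Lambda(1-\cos nt)=C_0\,n^\sigma B_n,\qquad C_0=(2\pi)^N\int_{\mathbb R^N}\frac{1-\cos h_1}{|h|^{N+\sigma}}\,dh.\tag{2.1}$$

**Lemma 2.4.** *For $f\in C[0,\pi]$ put*
$$\psi_f(t)=\int_0^t(t-y)f(y)\,dy,\qquad c_n(f)=\int_0^\pi f(t)\big(\cos nt-(-1)^n\big)\,dt.$$
*Then $f\mapsto\Lambda(\psi_f)$ is continuous on $C[0,\pi]$, and*
$$\Lambda(\psi_f)=\frac{2C_0}\pi\lim_{r\uparrow1}\sum_{n\ge1}c_n(f)\,r^nn^{\sigma-2}B_n.\tag{2.2}$$

*Proof.* Continuity follows from $|\psi_f(t)|\le\|f\|_\infty t^2/2$.

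Extend $\psi=\psi_f$ to an even $2\pi$-periodic function. Two integrations by parts give $\psi(t)=\sum\frac{2c_n(f)}{\pi n^2}(1-\cos nt)$. If $P_r$ is the Poisson kernel of mass one, then
$$\psi^r(t):=\sum_n\frac{2c_n(f)}{\pi n^2}r^n(1-\cos nt)=\frac12\int_0^{2\pi}P_r(y)\big[\psi(y+t)+\psi(y-t)-2\psi(y)\big]\,dy .$$
Let $t\le\pi/2$. The bracket is $O(t^2)$ unless $|y-\pi|\le t$. On that interval it is $O(t)$, and $P_r$ is bounded uniformly in $r$. Hence $|\psi^r(t)|\le Ct^2$ on $[0,\pi]$, uniformly in $r$. Now (2.1) and dominated convergence give (2.2). ∎

## 3. Inequalities for the Defects

For $0<\tau<\pi$ define
$$\gamma_n(\tau)=\begin{cases}1-\cos\tau\cos n\tau=\sin^2\frac{(n+1)\tau}2+\sin^2\frac{(n-1)\tau}2,&n\text{ odd},\\[2pt] \cos n\tau-1=-2\sin^2\frac{n\tau}2,&n\text{ even}.\end{cases}$$
Note that $|\gamma_n(\tau)|\le n^2\sin^2\tau$.

**Definition 3.1.** A nonnegative sequence $(\beta_n)_{n\ge1}$ is *admissible* if $\beta_{m+n}\le\beta_m+\beta_n$ for all $m,n$, and
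$$\sum_{n\ge1}\gamma_n(\tau)\,r^n\,\frac{\beta_n}n\ge0\qquad\text{for all }0<\tau<\pi,\ 0<r<1.\tag{3.1}$$

Admissible sequences satisfy $\beta_n\le n\beta_1$. They therefore form a convex cone that is closed under termwise limits, and under integration over a parameter as long as the first term stays finite.

Let $P\phi$ be the harmonic extension of $\phi:\mathbb T\to\mathbb C$ to the unit disc $\mathbb D$. For smooth $\phi$ we use Douglas' expression [8] for the Dirichlet energy, and the defect:
$$\mathcal E(\phi)=\int_{\mathbb D}|\nabla P\phi|^2=2\pi\sum_j|j||\hat\phi(j)|^2,\qquad D(\phi)=\frac1\pi\int_{\mathbb D}|\bar\partial P\phi|^2=\sum_{j<0}|j||\hat\phi(j)|^2 .$$
Among the smooth extensions of $\phi$, the harmonic one minimizes both integrals. For a smooth loop $g:\mathbb T\to\mathbb S^1$ we put $\beta_n(g)=D(g^n)/n$. Then
$$\mathcal E(g^n)=2\pi n\big(\deg g+2\beta_n(g)\big).\tag{3.2}$$

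The first lemma adapts the proof of [11, Lemma 2.13].

**Lemma 3.2.** *With $V_n=P(g^n)$ we have $\beta_m(g)+\beta_n(g)-\beta_{m+n}(g)\ge\Delta_{m,n}(g)\geq 0$, where*
$$\Delta_{m,n}(g)=\frac1\pi\int_{\mathbb D}\Big(\frac{1-|V_n|^2}m|\bar\partial V_m|^2+\frac{1-|V_m|^2}n|\bar\partial V_n|^2\Big).$$

*Proof.* The product $V_mV_n$ extends $g^{m+n}$. Apply $\frac{|a+b|^2}{m+n}\le\frac{|a|^2}m+\frac{|b|^2}n$ to $a=V_n\bar\partial V_m$ and $b=V_m\bar\partial V_n$, and integrate. ∎

The next proof uses a maximal surface in Minkowski space bounded by four lightlike segments. It is the Lorentzian counterpart of Scherk's surface. Such surfaces are known [1, 9], as are harmonic maps onto convex polygons [12]. We verify the properties that we need.

**Proposition 3.3.** *For every smooth loop $g:\mathbb T\to\mathbb S^1$, of any degree, the sequence $(\beta_n(g))$ is admissible.*

*Proof.* By Lemma 3.2, only (3.1) remains to be shown.

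*Step 1: the surface.* The points $\pm e^{\pm i\tau/2}$ divide the circle into four arcs. Let $\omega_1,\dots,\omega_4$ be the harmonic measures of the arcs containing $1,i,-1,-i$, respectively. Put
$$X=\cos\tfrac\tau2\,(\omega_1-\omega_3),\qquad Y=\sin\tfrac\tau2\,(\omega_2-\omega_4),\qquad Z=\omega_1+\omega_3 .$$
From $\partial_z\omega_1=\frac1\pi\sin\frac\tau2\,(1-2z\cos\frac\tau2+z^2)^{-1}$ and the corresponding formulas for the other arcs we obtain
$$\partial_z(X,Y,Z)=F(z)\,\big(1+z^2,\,-i(1-z^2),\,2z\big),\qquad F(z)=\frac{\sin\tau}{\pi(1-2z^2\cos\tau+z^4)} .$$
Since $(1+z^2)^2-(1-z^2)^2-4z^2=0$, it follows that
$$dX^2+dY^2-dZ^2=\lambda(z)\,|dz|^2,\qquad\lambda=4|F|^2(1-|z|^2)^2>0.\tag{3.3}$$
In particular, $H=(X,Y)$ is a local diffeomorphism. Moreover,
$$\frac{|X|}{\cos(\tau/2)}+\frac{|Y|}{\sin(\tau/2)}=1-2\min(\omega_1,\omega_3)-2\min(\omega_2,\omega_4).$$
The right side is less than $1$ in $\mathbb D$ and tends to $1$ at $\partial\mathbb D$. Thus $H$ is a proper local diffeomorphism into an open rhombus $Q$, hence a covering of $Q$. As $Q$ is simply connected, $H:\mathbb D\to Q$ is a diffeomorphism.

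*Step 2: comparison.* Let $\zeta=\sqrt r\,e^{i\theta}g$ with $\theta\in\mathbb R$. Since $Q$ is convex, $P(H\circ\zeta)$ takes its values in a compact subset of $Q$. Therefore
$$U=H^{-1}\circ P(H\circ\zeta):\overline{\mathbb D}\to\mathbb D$$
is a smooth extension of $\zeta$, for which $X\circ U$ and $Y\circ U$ are harmonic. Dirichlet's principle gives $\mathcal E(Z\circ\zeta)\le\int|\nabla(Z\circ U)|^2$. Because $Z$ enters (3.3) with a minus sign, we obtain
$$\mathcal E(X\circ\zeta)+\mathcal E(Y\circ\zeta)-\mathcal E(Z\circ\zeta)\ge\int_{\mathbb D}\lambda(U)|\nabla U|^2\ge2\int_{\mathbb D}\lambda(U)\det\nabla U=2\deg g\int_{|z|<\sqrt r}\lambda .\tag{3.4}$$
For $g(t)=e^{it}$ we have $U(z)=\sqrt re^{i\theta}z$, and both inequalities are equalities.

*Step 3: averaging.* Write $X=X_0+2\operatorname{Re}\sum_{n\ge1}X_nz^n$, and likewise for $Y$ and $Z$. By orthogonality, the mean of $\mathcal E(X\circ\zeta)$ over $\theta$ is $2\sum|X_n|^2r^n\mathcal E(g^n)$. Average (3.4) over $\theta$, and subtract $\deg g$ times the equality for $e^{it}$. By (3.2),
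$$\sum_{n\geq1}\big(|X_n|^2+|Y_n|^2-|Z_n|^2\big)\,n\,r^n\beta_n(g)\ge0 .$$
For odd $n$ we have
$$|X_n|=\tfrac2{\pi n}\left|\cos\tfrac\tau2\sin\tfrac{n\tau}2\right|,\qquad |Y_n|=\tfrac2{\pi n}\left|\sin\tfrac\tau2\cos\tfrac{n\tau}2\right|,\qquad Z_n=0.$$
For even $n$ we have $X_n=Y_n=0$ and $|Z_n|=\frac2{\pi n}|\sin\frac{n\tau}2|$. In both cases the bracket equals $2\gamma_n(\tau)/(\pi n)^2$, which proves (3.1). ∎

Since the degree was arbitrary, we may multiply a loop by any $e^{-ikt}$. This gives access to $\sigma>1$.

**Proposition 3.4.** *For every $w\in C_\kappa$ the sequence $(B_n)$ is admissible.*

*Proof.* For $v\in\mathbb Z^N$ and $k\in\mathbb Z$ consider the loops $g_x(t)=e^{-ikt}w(x+tv)$. By Parseval's identity, the mean of $\beta_n(g_x)$ over $x\in\mathbb T^N$ is
$$\frac1n\sum_j(nk-j\cdot v)_+|\widehat{w^n}(j)|^2=\int(k-\xi\cdot v)_+\,d\nu_n(\xi).$$
By Proposition 3.3, homogeneity and continuity, the sequence $(\int\ell_+\,d\nu_n)_n$ is admissible for every real affine function $\ell$.

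For $t_0\neq0$ consider $|t|^\sigma-|t_0|^\sigma-\sigma|t_0|^{\sigma-2}t_0(t-t_0)$. If $\sigma=1$, this equals $2(-t\operatorname{sgn}t_0)_+$. If $\sigma>1$, Taylor's formula shows that it equals
$$\sigma(\sigma-1)\Big(\int_{-\infty}^{t_0}(y-t)_+|y|^{\sigma-2}dy+\int_{t_0}^\infty(t-y)_+|y|^{\sigma-2}dy\Big).$$
Putting $t=\xi\cdot v$ and $t_0=\kappa\cdot v$, and integrating over unit vectors $v$, gives a positive multiple of $\Phi(\xi)$. Hence $\Phi$ is a positive superposition of functions $\ell_+$, and the claim follows. ∎

**Lemma 3.5.** *Let $(\beta_n)$ be admissible, and put $A(r)=\sum_n(-1)^{n+1}r^n\beta_n$. Then $A(r)\ge0$ for $0<r<1$, and $A(r)\ge r\beta_1/3$ for $0<r\le1/4$.*

*Proof.* Fejér's formula $\int_0^\pi\sin^2k\tau/\sin^2\tau\,d\tau=\pi k$ gives
$$\int_0^\pi\frac{\gamma_n(\tau)}{\sin^2\tau}\,d\tau=(-1)^{n+1}\pi n.$$
Integrating (3.1) against $d\tau/\sin^2\tau$ proves the first claim. The second follows from $\beta_n\le n\beta_1$, which yields $A(r)\ge\beta_1\big(r-2r^2(1-r^2)^{-2}\big)$. ∎

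**Remark 3.6.** For $p=2$ and $\sigma=1$, formula (2.2) makes the excess energy a positive multiple of the Abel sum of $\sum(-1)^{n+1}B_n/n$. This sum is negative for the subadditive sequence $(1,2,0,1,0,0,\dots)$. Thus subadditivity alone does not suffice.

## 4. Minimality and Stability

**Theorem 4.1.** *Let $1<p\le2$ and $sp\ge1$. There is $c=c(N,s,p)>0$ such that*
$$\mathcal R(w)-\mathcal R(e_\kappa)\ge c\sum_{j\in\mathbb Z^N}\Phi(j)|\hat w(j)|^2\qquad\text{for all }w\in W_\kappa.\tag{4.1}$$
*In particular, $e_\kappa$ minimizes $\mathcal R$ on $W_\kappa$. If $sp>1$, there is $C=C(N,s,p,\kappa)$ such that*
$$\min_\theta\|w-e^{i\theta}e_\kappa\|_{L^2}^2\le C\big(\mathcal R(w)-\mathcal R(e_\kappa)\big).\tag{4.2}$$

*Proof.* By Lemma 2.3 and Fatou's lemma, it suffices to prove (4.1) for $w\in C_\kappa$. Write
$$t^p=\tfrac p2\pi^{p-2}t^2+\chi(t),$$
so that $\chi'(0)=\chi'(\pi)=0$. Integration by parts gives $\chi=\sum a_n(1-\cos nt)$ on $[0,\pi]$, with
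$$a_n=\frac{2p(p-1)(2-p)}{\pi n^3}\int_0^\pi t^{p-3}\sin nt\,dt.$$
These coefficients are nonnegative, because $t^{p-3}$ is positive and decreasing. The partial sums lie between $0$ and $t^p$, so (2.1) yields
$$\Lambda(\chi)=C_0\sum_n a_nn^\sigma B_n\ge0.\tag{4.3}$$

Next, $t^2=\psi_f$ with $f=2$ and $c_n(f)=2\pi(-1)^{n+1}$. Insert $n^{\sigma-2}=\Gamma(2-\sigma)^{-1}\int_0^\infty e^{-ny}y^{1-\sigma}dy$ in (2.2), and let $A$ be the function of Lemma 3.5 for the admissible sequence $(B_n)$. Then
$$\Lambda(t^2)=\frac{4C_0}{\Gamma(2-\sigma)}\lim_{r\uparrow1}\int_0^\infty A(re^{-y})\,y^{1-\sigma}dy\ge\frac{4C_0B_1}{3\Gamma(2-\sigma)}\int_{\log4}^\infty e^{-y}y^{1-\sigma}dy .$$
Together with (4.3), this proves (4.1).

If $\sigma>1$, then $\Phi$ has a positive lower bound on $\mathbb Z^N\setminus\{\kappa\}$. The left side of (4.2) equals
$$2(2\pi)^N(1-|\hat w(\kappa)|)\le2(2\pi)^N\sum_{j\ne\kappa}|\hat w(j)|^2,$$
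so (4.2) follows from (4.1). ∎

## 5. The Critical Case

In this section $sp=1$ and $q=p-2$. For $p>2$ we have $t^p=p(p-1)\psi_f$ with $f=t^q$. We shall split $t^q$ into a part controlled by (3.1) and a part controlled by subadditivity. The splitting is governed by the *moments*
$$m_j(f)=\int_0^\pi f(t)\cot\tfrac t2\,\sin2jt\,dt,\qquad j\ge1.$$

**Lemma 5.1.** *Let $f\in C[0,\pi]$ satisfy $m_j(f)=0$ for all $j$, and $f\ge0$ on $[\pi/2,\pi]$. Then $\Lambda(\psi_f)\ge0$.*

*Proof.* Put $G=(1+\cos t)f$. By assumption, $G$ is orthogonal to all the functions $\sin2jt/\sin t$, hence to $\cos nt$ for all odd $n$. Therefore $G(t)=G(\pi-t)$, and $G\ge0$ on $[0,\pi]$. Symmetrizing about $\pi/2$ gives
$$c_n(f)=\int_0^\pi G(t)\frac{(1-\cos t)(\cos nt-(-1)^n)}{\sin^2t}\,dt=\int_0^\pi G(t)\frac{\gamma_n(t)}{\sin^2t}\,dt .$$
The claim follows from (2.2), (3.1) and Proposition 3.4. ∎

To a partition $n=n_1+\dots+n_l$ into positive integers we associate the *block*
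$$[n_1,\dots,n_l](t)=\frac1\pi\Big(\sum_i\frac{n_i}n\cos n_it-\cos nt\Big).$$
A block $f$ satisfies $|f|\le2/\pi$. By (2.1) and subadditivity,
$$\Lambda(\psi_f)=\frac{C_0}{\pi n}\Big(\sum_iB_{n_i}-B_n\Big)\ge0.\tag{5.1}$$
Since $\cot\frac t2\sin kt=1+2\sum_{0<n<k}\cos nt+\cos kt$, its moments are
$$m_j(f)=\sum_i\frac{n_i}n\Theta(2j-n_i)-\Theta(2j-n),\tag{5.2}$$
where $\Theta$ is the Heaviside function with $\Theta(0)=\frac12$. The *weight* of a nonnegative combination of blocks is the sum of its coefficients.

**Lemma 5.2.** *Let $m_1\ge0$, let $m_2>m_3>\dots$ tend to $0$, and suppose that*
$$L:=6m_1-2m_2+4m_3-2m_4+m_5>0.$$
*Then $(m_j)$ is the moment sequence of a countable nonnegative combination of blocks. This combination has weight at most $m_1+\frac43m_2+2m_4$, and it contains $[3,4]$ with a positive coefficient.*

*Proof.* We first construct, for each $J\ge4$, a combination $f_J$ of weight at most $2$ with moments
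$$(0,\vartheta_J,\vartheta_J,1,\dots,1,0,0,\dots),$$
where the last $1$ is in position $J$. We shall have $\vartheta_4=1$, and $0\le\vartheta_J\le\frac12$ for $J\ge5$. All moments are read off from (5.2).

- Take $f_4=[3,3,3]$ and $f_5=\frac8{15}[3,7]+\frac{11}{15}[3,8]$. Then $\vartheta_5=\frac9{25}$.
- For $J\ge6$ with $J\ne9$, obtain a partition of $n=2J+1$ by appending eights to one of $(3,3,7)$, $(7,8)$, $(3,7,7)$, $(3,3,7,7,7)$. If it has $i$ threes, $k$ sevens and $l$ eights, then $3i\le7k$. Let $f_J$ be its block plus $\frac{4l}nf_4$. Then $\vartheta_J=(3i+4l)/n\le\frac12$.
- Take $f_9=[7,12]+\frac6{19}(f_5+f_6)$.

The function $\sum_{J\ge4}(m_J-m_{J+1})f_J$ has weight at most $2m_4$. Its moments are $(0,\vartheta,\vartheta,m_4,m_5,\dots)$, with $0\le\vartheta\le m_4-m_5/2$.

It remains to produce the moments $(m_1,x,y,0,\dots)$, where $x=m_2-\vartheta$ and $y=m_3-\vartheta$. We have $x>y>0$, and $L>0$ gives $x-2y<3m_1$. Put $\varepsilon=\min\{m_1,(x-y)/3\}$ and $x'=x-3\varepsilon$, so that $y\le x'<2y$. The blocks $[1,1,1]$, $[1,4]$, $[3,3]$, $[3,4]$ have the moments
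$$(1,0,0),\qquad(\tfrac15,\tfrac35,0),\qquad(0,1,\tfrac12),\qquad(0,\tfrac57,1),$$
followed by zeros. Hence
$$(m_1-\varepsilon)[1,1,1]+5\varepsilon[1,4]+\frac{14x'-10y}9[3,3]+\frac{14y-7x'}9[3,4]$$
has the required moments. Its last coefficient is positive, and its weight is at most $m_1+4\varepsilon+\frac{11}9x'\le m_1+\frac43m_2$. ∎

**Lemma 5.3.** *Let $m_j=m_j(t^q)$. As a function of $q>0$, the moment $m_1$ has exactly one zero $q_*$. It is positive before $q_*$ and negative after it, and $1.6<q_*<1.65$. For $1\le q\le q_*$, the sequence $(m_j)$ satisfies the assumptions of Lemma 5.2, and $m_1+\frac43m_2+2m_4<\pi^2/4$.*

Since $\cot\frac t2\sin2t=2\cos t(1+\cos t)$, the solution of (1.2) is $p_*=q_*+2$.

*Proof.* *Step 1: monotonicity.* With $x=\cos2t$ we have
$$L=\int_0^\pi t^q\cot\tfrac t2\,\sin2t\,\big(3+4x+4x^2(1-2x)^2\big)\,dt.$$
The polynomial is positive; for $x<0$ it is at least $3+4x+4x^2$. Thus the integrands of both $m_1$ and $L$ have the sign of $\frac\pi2-t$. It follows that $(2/\pi)^qm_1$ and $(2/\pi)^qL$ are strictly decreasing in $q$.

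*Step 2: a representation.* Let $1\le q\le2$. Integrate $z^q\cot(z/2)e^{2ijz}$ around the half-strip $0<\operatorname{Re}z<\pi$, $\operatorname{Im}z>0$, and take imaginary parts. This gives
$$m_j=\int_0^\infty e^{-2jy}\Big(\sin\tfrac{\pi q}2\;y^q\coth\tfrac y2-\operatorname{Im}(\pi+iy)^q\,\tanh\tfrac y2\Big)dy.$$
Put $a=\Gamma(q+1)\sin\frac{\pi q}2$ and $b=q\pi^{q-1}$. For $x\ge0$ the function $\operatorname{Re}(1+ix)^{q-1}$ is nondecreasing, has derivative $0$ at $0$, and has second derivative at most $\frac14$. So it lies between $1$ and $1+x^2/8$. Integrating, we get
$$0\le b^{-1}\operatorname{Im}(\pi+iy)^q-y\le \frac{y^3}{24\pi^2}.$$
Expanding $\coth$ and $\tanh$ in exponentials, we conclude that
$$m_j=aS_j-b(T_j+E_j),$$
where
$$S_j=(2j)^{-q-1}+2\sum_{n>2j}n^{-q-1},\qquad T_j=(2j)^{-2}+2\sum_{n>2j}\frac{(-1)^n}{n^2},\qquad 0\le E_j\le\frac1{2\pi^2(2j)^5}.$$
The last bound uses $\tanh\frac y2\le\frac y2$. The sequence $(E_j)$ is convex, being the Laplace transform of a nonnegative function.

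We have $T_1=\frac74-\frac{\pi^2}6$, and $T_j-T_{j+1}=(n-1)^{-2}-2n^{-2}+(n+1)^{-2}$ with $n=2j+1$. To six decimals,
$$(T_1,\dots,T_5)=(0.105066,\ 0.014788,\ 0.004510,\ 0.001924,\ 0.000990).$$
In particular, $0.105<T_1+E_1<0.1067$. The trapezoidal and midpoint rules for convex functions give
$$S_j\ge\frac2q(2j)^{-q},\qquad\sum_{n>k}n^{-q-1}\le\frac1q\big(k+\tfrac12\big)^{-q}.\tag{5.3}$$

*Step 3: the zero.* We estimate $S_1=2^{-q-1}+2\cdot3^{-q-1}+4^{-q-1}+S_2$ by (5.3), with $j=2$ and $k=3$.

- For $q=1.6$ we have $a>0.840$, $S_1>0.443$ and $b<3.18$. Hence $m_1>0.372-0.340>0$.
- For $q=1.65$ we have $a<0.777$, $0.416<S_1<0.422$ and $b>3.47$. Hence $m_1<0.328-0.364<0$.

Together with Step 1, this proves the assertions about $q_*$.

*Step 4: $L>0$.* By Step 1 it suffices to take $q=q_*$. Then $m_1=0$, so $a/b<0.1067/0.416<0.257$. The expression
$$S_2-2S_3+S_4=(4^{-q-1}-8^{-q-1})+2(5^{-q-1}-7^{-q-1})$$
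decreases for $q\ge1$, and it is less than $0.0405$ at $q=1.6$. Also $S_5>0.027$, by (5.3) and $q_*<1.65$. Therefore
$$L\ge b\big(2(T_2-2T_3+T_4)-T_5-E_5\big)-0.054\,a>b\,(0.0143-0.0139)>0 .$$

*Step 5: the moments decrease.* Let $1\le q\le q_*$, $j\ge2$ and $n=2j+1$. By (5.3) with $k=2$,
$$5^{q+1}S_1\le(5/2)^{q+1}+10\cdot2^q/q<36.$$
Convexity gives $S_j-S_{j+1}\ge4n^{-q-1}$, and $m_1\ge0$ gives $aS_1\ge bT_1$. Thus
$$a(S_j-S_{j+1})\ge\tfrac19bT_1(5/n)^{q+1}>0.0116\,b\,(5/n)^3 .$$
On the other hand, $n^4(T_j-T_{j+1})=6+10n^{-2}+14n^{-4}+\cdots$ decreases in $n$. Hence $T_j-T_{j+1}+E_j<0.0104\,(5/n)^4$, and so $m_j>m_{j+1}$. Step 2 shows that $m_j\to0$.

*Step 6: the weight.* Log-convexity gives $\Gamma(q+1)\le2^{q-1}$ on $[1,2]$. Therefore $m_j\le aS_j$ is at most the value of $S_j$ at $q=1$. By (5.3), we get $m_1\le1.05$, $m_2<0.51$ and $m_4<0.26$. Consequently $m_1+\frac43m_2+2m_4<2.25<\pi^2/4$. ∎

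**Theorem 5.4.** *Let $sp=1$, $N\ge1$ and $\kappa\in\mathbb Z^N\setminus\{0\}$.*

1. *If $1<p\le p_*$, then $e_\kappa$ minimizes $\mathcal R$ on $W_\kappa$.*
2. *If in addition $N=1$, the minimum equals*
$$\pi|\kappa|\int_0^\pi \frac{t^p}{\sin^2(t/2)}\,dt.$$
*The minimizers are exactly the Blaschke products of degree $\kappa$ if $\kappa>0$, and the conjugates of those of degree $-\kappa$ if $\kappa<0$.*
3. *If $p>p_*$, there is $c>0$ such that $w_\varepsilon(x)=e_\kappa(x)e^{i\varepsilon\sin(3\kappa\cdot x)}$ satisfies*
$$\mathcal R(w_\varepsilon)=\mathcal R(e_\kappa)-c\,\varepsilon^2+o(\varepsilon^2).$$

*Proof.* (1) The case $p\le2$ is contained in Theorem 4.1. Let $p>2$. By Lemma 2.3 we may assume $w\in C_\kappa$.

**Case 1: $0<q<1$.** On $[0,\pi]$ we have $t^q=\sum\mu_n(1-\cos nt)$, with
$$\mu_n=\frac{2q}{\pi n}\int_0^\pi t^{q-1}\sin nt\,dt>0,\qquad\mu_n=O(n^{-1-q}).$$
Write $1-\cos nt=(1-\cos t)+\pi[1,\dots,1]$, with $n$ ones. The function $1-\cos t$ satisfies the assumptions of Lemma 5.1. That lemma and (5.1) give
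$$\mathcal R(w)-\mathcal R(e_\kappa)\ge c\,(2B_1-B_2)\ge0,\tag{5.4}$$
with $c>0$ independent of $w$.

**Case 2: $1\le q\le q_*$.** Lemmas 5.2 and 5.3 provide a uniformly convergent combination of blocks $\tilde f$ with the same moments as $t^q$. It satisfies $|\tilde f|\le\frac2\pi\cdot\frac{\pi^2}4=\frac\pi2$. Since $t^q\ge\pi/2$ on $[\pi/2,\pi]$, Lemma 5.1 applies to $t^q-\tilde f$. We apply (5.1) to the blocks of $\tilde f$ and keep only $[3,4]$. This gives
$$\mathcal R(w)-\mathcal R(e_\kappa)\ge c\,(B_3+B_4-B_7)\ge0,\tag{5.5}$$
again with $c>0$ independent of $w$.

(2) The stated value is $\mathcal R(e_\kappa)$. By conjugation we may assume $\kappa>0$. Then $B_n=2\beta_n(w)$ for $w\in C_\kappa$. For a Blaschke product all $B_n$ vanish, so it is a minimizer by (2.2) and (4.3).

Conversely, let $w\in W_\kappa$ be a minimizer, and put $V_n=P(w^n)$. We use the standard fact that a unimodular VMO function with holomorphic Poisson extension is a finite Blaschke product. It holds because the modulus of the extension tends to $1$ uniformly at the boundary [5]. Recall also that $W^{1/p,p}(\mathbb T)\subset\mathrm{VMO}$.

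If $p\le2$, then (4.1) shows that $V_1$ is holomorphic, and we are done.

If $p>2$, apply (5.4) or (5.5), together with Lemma 3.2, to the approximations from Lemma 2.3. The harmonic extensions of their powers converge locally uniformly with all derivatives. By Fatou's lemma, $\Delta_{1,1}(w)=0$ in Case 1, and $\Delta_{3,4}(w)=0$ in Case 2. No power of $w$ is constant, since its degree is nonzero, so $|V_n|<1$ in $\mathbb D$. In Case 1 it follows that $V_1$ is holomorphic. In Case 2, both $V_3$ and $V_4$ are finite Blaschke products. Then $w=V_4/V_3$ is rational, and its cube $V_3$ has no pole in $\mathbb D$. Hence $w$ is a Blaschke product.

(3) Let $g_\varepsilon(t)=e^{i(t+\varepsilon\sin3t)}$. Integrating out the components of $h$ orthogonal to $\kappa$ shows that $\mathcal R(w_\varepsilon)$ is a fixed positive multiple of the one-dimensional energy $\mathcal R(g_\varepsilon)$. With $\psi(t)=\min(t,2\pi-t)^p$ we have
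$$\mathcal R(g_\varepsilon)=\int_0^{2\pi}I(2\varepsilon\cos\theta)\,d\theta,\qquad I(\eta)=\int_0^{2\pi}\frac{\psi\big(h+\eta\sin\frac{3h}2\big)}{4\sin^2(h/2)}\,dh .$$
For small $\eta$ the argument of $\psi$ is a diffeomorphism of $[0,2\pi]$. It equals $\pi$ at one point $h(\eta)$, and $h'(0)=1$. Splitting the integral there shows that $I$ is $C^2$ near $0$, with
$$I''(0)=\frac{p(p-1)}2\int_0^\pi h^q(1+2\cos h)^2\,dh-\frac p2\pi^{p-1}=p(p-1)\,m_1(t^q).$$
The subtracted term comes from the jump of $\psi'$ at $\pi$. Consequently
$$\mathcal R(g_\varepsilon)=\mathcal R(g_0)+2\pi p(p-1)\,m_1(t^q)\,\varepsilon^2+o(\varepsilon^2),$$
and $m_1(t^q)<0$ by Lemma 5.3. ∎

## 6. Discussion of the Results

### 6.1. Denoising of a linear phase

Let $[\![w,v]\!]^p=\int_{\mathbb T^N}\mathrm d^p(w,v)\,dx$, and consider the denoising functional of [6],
$$\mathcal F_\alpha^v(w)=[\![w,v]\!]^p+\alpha\mathcal R(w).$$

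**Corollary 6.1.** *Let $\alpha>0$ be arbitrary.*

1. *Assume that $p\le2$ and $sp\ge1$, or that $p\le p_*$ and $sp=1$. Let $[\![v,e_\kappa]\!]\le\delta$, and let $w\in W_\kappa$ satisfy $\mathcal F^v_\alpha(w)\le\mathcal F^v_\alpha(e_\kappa)$. Then $[\![w,e_\kappa]\!]\le2\delta$. If $sp>1$, then also*
$$\min_\theta\|w-e^{i\theta}e_\kappa\|^2_{L^2}\le C\delta^p/\alpha.$$
*In particular, $e_\kappa$ is the only minimizer in $W_\kappa$ for exact data.*
2. *If $sp=1$ and $p>p_*$, then $e_\kappa$ is not a local minimizer of $\mathcal F_\alpha^{e_\kappa}$, even with respect to smooth perturbations.*

*Proof.* In (1) we have
$$[\![w,v]\!]^p+\alpha\big(\mathcal R(w)-\mathcal R(e_\kappa)\big)\le\delta^p,$$
and both terms are nonnegative. The claims follow from the triangle inequality and (4.2). In (2), the fidelity term of $w_\varepsilon$ is $O(|\varepsilon|^p)=o(\varepsilon^2)$, so Theorem 5.4 (3) applies. ∎

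### 6.2. Scope and open problems

The condition $sp\ge1$ is necessary. If $sp<1$, the periodic extension of $-\kappa\cdot x$ belongs to $W^{s,p}$, so $W_\kappa$ contains the constants, which have zero energy.

We do not decide the case in which both $p>2$ and $sp>1$. Nor do we identify minimizers for $sp=1$ and $p>p_*$. The proofs use periodicity and the homogeneity of the kernel, so they do not cover bounded domains or the mollified kernels used in the computations of [6].

### 6.3. Conclusion

For $1<p\le2$ and $sp\ge1$, the geodesic double integral has no bias against a linear phase within its fringe class, despite its lack of convexity. On the critical line $sp=1$ this remains true exactly up to $p_*$. Beyond that exponent, a modulation with three steps per fringe has lower energy.

## References

1. S. Akamine, H. Fujino. "Duality of boundary value problems for minimal and maximal surfaces". arXiv preprint, 2019.
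2. L. Berlyand, P. Mironescu, V. Rybalko, E. Sandier. "Minimax critical points in Ginzburg–Landau problems with semi-stiff boundary conditions: existence and bubbling". *Comm. Partial Differential Equations* 39 (2014).
3. J. Bourgain, H. Brezis, P. Mironescu. "Lifting in Sobolev spaces". *J. Anal. Math.* 80 (2000).
4. H. Brezis, P. Mironescu. *Sobolev Maps to the Circle*. Birkhäuser, 2021.
5. H. Brezis, L. Nirenberg. "Degree theory and BMO", Parts I and II. *Selecta Math.* 1 (1995) and 2 (1996).
6. R. Ciak, M. Melching, O. Scherzer. "Regularization with metric double integrals of functions with values in a set of vectors". arXiv:1805.07552.
7. X. Dou, Z. Jin. "Degenerate constants in degree inequalities for Sobolev circle maps: on some problems posed by Brezis". arXiv:2605.24626.
8. J. Douglas. "Solution of the problem of Plateau". *Trans. Amer. Math. Soc.* 33 (1931).
9. O. Kobayashi. "Maximal surfaces in the 3-dimensional Minkowski space $L^3$". *Tokyo J. Math.* 6 (1983).
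10. D. Martino, K. Mazowiecka, A. Schikorra. "Minimizing and non-minimizing degree one $W^{s,1/s}$-harmonic maps between spheres". arXiv:2606.15644.
11. D. Martino, K. Mazowiecka, A. Schikorra. "On minimizing $W^{s,1/s}$-maps between circles". arXiv:2606.15713.
12. T. Sheil-Small. "On the Fourier series of a step function". *Michigan Math. J.* 36 (1989).
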